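\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mL}{\mathbf{L}}
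\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\DontPrintSemicolon

\begin{document}

\title{Matrix Scaling and Approximate Counting\\ Without Subtraction or Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textsc{Sinkhorn} algorithm only adds, multiplies and divides positive numbers. So does the doubling of the regularization parameter studied by Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22}, which squares every entry of the matrix. Their operation count grows with the regularization parameter, the costs and the marginals. We show that all three dependences can be removed without enlarging the set of operations. One fixed sequence of $\poly(n,m,\log(1/\eps))$ additions, multiplications and divisions computes the regularized \emph{optimal transport} plan to error $\eps$, for every positive $n\times m$ kernel and all marginals.

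This is a consequence of a general characterization. An algebraic function, with at most exponential degree and coefficient length, has small subtraction-free approximations on the whole positive orthant exactly when it is well conditioned, has integer growth exponents, and can be approximated by small Boolean circuits. In particular, a subtraction-free circuit of size $\poly(n,1/\eps)$ approximates the permanent of every positive $n\times n$ matrix within a factor $1+\eps$.
\end{abstract}

\section{Introduction}

Let $\mQ\in\R^{n\times m}$ be a cost matrix, and let $r\in\R^n_{>0}$ and $c\in\R^m_{>0}$ have the same sum. The entropy-regularized \emph{optimal transport} (OT) problem with parameter $\eta>0$ is
\begin{equation}\label{eq:EOT}
\min\Big\{\sum_{i,j}\mQ_{ij}\mX_{ij}+\eta^{-1}\sum_{i,j}\mX_{ij}\ln\mX_{ij}\ :\ \mX\ge0,\ \mX\vone=r,\ \mX^\top\vone=c\Big\}.
\end{equation}
Its solution is the unique matrix with marginals $r,c$ of the form
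\begin{equation}\label{eq:scaling}
\mX=\diag(u)\,\mK\,\diag(v),\qquad \mK_{ij}=e^{-\eta\mQ_{ij}}.
\end{equation}
The positive vectors $u,v$ are unique once we set $v_m=1$ \cite{Sin67}. Since the work of Cuturi \cite{Cut13}, the standard way to compute them has been the \textsc{Sinkhorn} algorithm, which alternately normalizes rows and columns.

Much of the appeal of this algorithm lies in its form. Run for a fixed number of steps, it is a \emph{subtraction-free circuit}: a straight-line program that starts from its inputs and the constant $1$ and applies only $+$, $\times$ and $/$. Such a program performs the same operations on every input, is differentiable everywhere, and never cancels digits. The weakness of \textsc{Sinkhorn} is its slow convergence for large $\eta$ \cite{FL89,AWR17}.

In 2022, Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} showed that doubling $\eta$ periodically makes the dependence on $\eta\|\mQ\|_\infty$ logarithmic, at a cost of about $\|r\|_1^2$ iterations per doubling for integral marginals. Doubling $\eta$ squares each entry, so their matrix updates are still subtraction-free, but the length of the program depends on the numbers in the instance. The strongly polynomial algorithm of Linial, Samorodnitsky and Wigderson \cite{LSW00} has no such dependence, but it subtracts, sorts and branches. We ask whether one can have both: \emph{is there a single short subtraction-free circuit that scales all positive matrices?}

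\subsection{Our Results}

We show that there is, with size polynomial in the dimensions and in $\log(1/\eps)$. Table~\ref{tab} compares this with earlier bounds. Our circuits use the operations of \textsc{Sinkhorn} but are not sequences of row and column normalizations. The polynomials have large degree, so the results concern the power of the model and do not give a practical solver.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & \# of Operations & Comments\\\hline
Theorem~\ref{thm:scaling} & $\poly(n,\log(1/\eps))$ & Only $+,\times,/$; no branching\\\hline
\cite{CCLPR22} & $\widetilde O(n^2\|r\|_1^2\log(\eta\|\mQ\|_\infty))$ & Integral marginals, absolute error $1/2$\\\hline
\cite{AWR17} & $\widetilde O(n^2\eta\|\mQ\|_\infty/\eps^2)$ & Plain \textsc{Sinkhorn}\\\hline
\cite{FL89} & $n^2e^{O(\eta\|\mQ\|_\infty)}\log(1/\eps)$ & Plain \textsc{Sinkhorn}\\\hline
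\cite{LSW00,DR24} & $\poly(n)\log(1/\eps)$ & Subtraction and branching\\\hline
\end{tabular}
\caption{Scaling an $n\times n$ kernel to marginal error $\eps$, for $\eta\|\mQ\|_\infty\ge2$.}
\label{tab}
\end{table}

We obtain this by determining which algebraic functions have small subtraction-free approximations. For $f:\R^d_{>0}\to\R_{>0}$, write
\[
F(x)=\ln f(e^{x_1},\dots,e^{x_d}),\qquad x\in\R^d.
\]
We use three terms.
\begin{itemize}
\item A function $\tilde f$ \emph{$\eps$-approximates} $f$ if $|\ln(\tilde f(z)/f(z))|\le\eps$ for \emph{all} $z\in\R^d_{>0}$.
\item The function $f$ is \emph{$H$-algebraic} if $P(z,f(z))=0$ on $\R^d_{>0}$ for some nonzero integer polynomial $P$ of total degree at most $H$ whose coefficients have absolute sum at most $e^H$. Our bounds depend on $\log H$, and $P$ need not be known, so this is a weak requirement.
\item An \emph{$(\eps,B)$-evaluator} is a Boolean circuit that maps every rational $x$ of encoding length at most $B$ to a rational number within $\eps$ of $F(x)$.
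\end{itemize}

\begin{theorem}[Subtraction-free approximation]\label{thm:main}
Let $H\ge2$ be an integer, let $\eps\le1/2$ be a power of two, and let $f:\R^d_{>0}\to\R_{>0}$ be continuous and $H$-algebraic. Consider the following conditions.
\begin{itemize}
\item[\textup{(C1)}] $|F(x)-F(x')|\le H\|x-x'\|_\infty+\eps$ for all $x,x'\in\R^d$.
\item[\textup{(C2)}] For every $w\in\Z^d$, the limit $\lim_{t\to\infty}F(tw)/t$ exists and is an integer.
\item[\textup{(C3)}] There is an $(\eps,B)$-evaluator with $T$ gates.
\end{itemize}
There is a bound $B=\poly(d,\log H,\log(1/\eps))$ for which these conditions imply that $f$ is $8\eps$-approximated by a subtraction-free circuit of size $\poly(d,\log H,\log(1/\eps),T)$. The circuit can be built from the evaluator in deterministic polynomial time.

Conversely, if a subtraction-free circuit of size $S$ $(\eps/2)$-approximates $f$, then \textup{(C1)} holds with $2^S$ in place of $H$, \textup{(C2)} holds, and \textup{(C3)} holds for every $B$ with $T=\poly(d,S,B,\log(1/\eps))$.
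\end{theorem}

Condition (C1) bounds the relative condition number of $f$. Condition (C2) excludes functions such as $\sqrt z$, which no rational function follows at infinity. The evaluator in (C3) handles finitely many inputs, while the resulting circuit is correct on the entire orthant.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}. The difficulty is that $x=\ln z$ is unbounded, and $F(x)$ is needed to additive error $O(\eps)$. The answer depends on small integer combinations of huge coordinates, so it cannot be read from the leading digits of $x$. We show that, after subtracting a suitable integer linear function, $F(x)$ is nearly determined by the \emph{values} of the small combinations and the \emph{signs} of the large ones. Lattice reduction finds these data one scale at a time, and they specify a bounded point at which to call the evaluator. All of this can be done with the operations $\max,+,-$ on $x$. Finally, each maximum is replaced by a soft maximum whose parameter is doubled by repeated squaring, as in \cite{CCLPR22}.

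In Section~\ref{sec:scaling} we verify the three conditions for matrix scaling, uniformly in $\eta$.

\begin{theorem}[Subtraction-free matrix scaling]\label{thm:scaling}
Let $0<\eps\le1/2$, and let $\mX,u,v$ be as in \eqref{eq:scaling}. There are subtraction-free circuits with the following guarantees for every $\mK\in\R^{n\times m}_{>0}$.
\begin{itemize}
\item[\textup{(a)}] One circuit of size $\poly(n,m,\log(1/\eps))$ takes $\mK$ and arbitrary positive probability vectors $r,c$ as input, and outputs $\mY$ with $\|\mY-\mX\|_1\le\eps$.
\item[\textup{(b)}] For any fixed positive probability vectors $r,c$, a circuit of size $\poly(n,m,\log(1/\eps))$ maps $\mK$ to vectors $u',v'$ such that $\mY=\diag(u')\mK\diag(v')$ satisfies $\|\mY\vone-r\|_1+\|\mY^\top\vone-c\|_1\le\eps$.
\item[\textup{(c)}] For any fixed positive integer vectors $r,c$ with common sum $M$, a circuit of size $\poly(n,m,\log M,\log(1/\eps))$ $\eps$-approximates all $u_i^D$ and $v_j^D$, where $D=(2n+2m)!$. If the marginals are nondegenerate, one may take $D=1$.
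\end{itemize}
The circuits can be built in deterministic polynomial time, in \textup{(b)} from rational approximations to $r,c$.
\end{theorem}

Here \emph{nondegenerate} means that $\sum_{i\in I}r_i=\sum_{j\in J}c_j$ only when $I,J$ are both empty or both full. By (c), one final root per row and column gives every entry of $\mX$ to small \emph{relative} error, however small the entry is. The distinctions between the three parts are forced: the root in (c) cannot be dropped, and the marginals in (b) cannot be made inputs (Proposition~\ref{prop:limits}).

The purpose of scaling in \cite{LSW00} was to approximate the permanent within $e^n$. In Section~\ref{sec:counting} we show that the operations of \textsc{Sinkhorn} achieve any prescribed relative error.

\begin{theorem}[Subtraction-free approximate counting]\label{thm:counting}
For $0<\eps\le1/2$, the $n\times n$ permanent is $\eps$-approximated by a subtraction-free circuit of size $\poly(n,1/\eps)$. The same holds for the basis generating polynomial of any matroid on $n$ elements whose independent sets are recognized by a Boolean circuit of size $\poly(n)$. A randomized polynomial-time algorithm builds circuits that, with high probability, are correct on all positive inputs simultaneously.
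\end{theorem}

By carrying numerators and denominators separately, these circuits need only one division, at the end. Without it the permanent requires exponential size for any finite approximation factor. Indeed, replacing $(+,\times)$ by $(\max,+)$ in such a circuit gives an exact circuit for the assignment problem, to which the lower bound of Jerrum and Snir \cite{JS82} applies.

\subsection{Related Work}

\paragraph{Matrix Scaling} Schedules for the regularization parameter are studied in \cite{Sch19,CCLPR22,Chi24}, and the behavior of \textsc{Sinkhorn} as $\eta\to\infty$ in \cite{Wan26}. Second-order methods \cite{ALOW17,CMTV17} have polylogarithmic dependence on $1/\eps$, and \cite{LSW00,DR24} give strongly polynomial algorithms. These guarantees concern the error in the marginals. To deduce relative accuracy in every entry, that error may have to be exponentially small in $\eta\|\mQ\|_\infty$. We avoid this through a hierarchy of contractions, of the kind that appears in max-balancing \cite{SS91} and in the limit of the dual solutions as $\eta\to\infty$ \cite{CS94}.

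\paragraph{Subtraction-Free and Tropical Circuits} Fomin, Grigoriev and Koshevoy \cite{FGK16} gave small exact subtraction-free circuits for Schur functions and spanning tree polynomials. Hertrich, Kober and Loho \cite{HKL26} did so for regular matroids, and pointed out that \#P-hardness obstructs an extension to binary matroids. Theorem~\ref{thm:counting} shows that this obstruction disappears under approximation.

Hertrich and Sering \cite{HS25} asked for small branch-free piecewise linear programs for weighted matching and minimum cost flow. The recent preprint \cite{VEF26} is the closest work to ours. It turns efficient linear optimization into exact polynomial-size $(\max,+,-)$ circuits for support functions of polytopes, including the assignment and matching polytopes. In our notation this concerns the limit $\lim_tF(tx)/t$, which for the permanent determines the value within a factor $n!$. We claim no novelty for computing that limit. Theorem~\ref{thm:main} recovers the remaining nonlinear part of $F$, uniformly on $\R^d$. This requires more information about $x$ than the value of the limit, so we give the whole construction.

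\paragraph{Techniques} Replacing a vector by a short one that preserves the signs of small integer combinations, using lattice reduction, is the idea of Frank and Tardos \cite{FT87}. Extracting digits with continuous gates on several shifted grids, and outvoting the failures, comes from work on PPAD \cite{CDT09}. Fearnley, Goldberg, Hollender and Savani \cite{FGHS23} use it with a median to approximate functions on bounded domains.

\subsection{Notation}
Matrices are written in bold, and their norms are entrywise. For a subspace $L\subseteq\R^d$, the orthogonal projection of $x$ onto $L$ is $x_L$. The pseudoinverse of $\mB$ is $\mB^+$. The size of a circuit is its number of gates, each of which has two inputs. A \emph{tropical circuit} has real inputs, the constant $\eps$, and the gates $\max,+,-$. It can form minima, and it can multiply by a fixed integer $k$ with $O(\log|k|)$ gates.

\section{Subtraction-Free Approximation by Peeling Scales}\label{sec:main}

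Throughout this section $f$ is continuous and $H$-algebraic, and $\poly$ means $\poly(d,\log H,\log(1/\eps))$. Unless stated otherwise we assume (C1)--(C3). Set
\[
\Lambda=4H^2,\qquad \cA=\{a\in\Z^d:0<\|a\|_2\le\Lambda\},\qquad R=10H^4(2\Lambda)^d,\qquad \Gamma=8HR/\eps.
\]
The hyperplanes $a^\perp$, for $a\in\cA$, cut $\R^d$ into full-dimensional cones. We call their closures \emph{chambers}. Our algorithm maintains the following object.

\begin{definition}
A \emph{splitting} of $x\in\R^d$ is a subspace $L$ together with a vector $p\in\Z^d\cap L^\perp$ such that every $a\in\cA\setminus L$ satisfies
\[
(a\cdot p)(a\cdot x)>0\qquad\text{and}\qquad |a\cdot x|\ge\Gamma(1+\|x_L\|_2).
\]
\end{definition}

Thus $L$ contains the small combinations of coordinates, and $p$ records the signs of the large ones. All subspaces that we use have the form
\[
V(\lambda,t)=\spn\{a\in\Z^d:\|a\|_2\le\lambda,\ |a\cdot x|\le t\},\qquad 0<t\le\infty,
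\]
where $\lambda$ is one of the numbers $\lambda_j=\Lambda C^j$, for $C=2^{d+2}$ and $0\le j\le J=d^2+1$.

Let $L$ be spanned by integer vectors of norm at most $\lambda_J$. Let $\mB_L$ be the $d\times d$ matrix whose rows are the Hermite normal form basis of the lattice $L\cap\Z^d$, padded with zero rows. It depends only on $L$, and it is computable in polynomial time from any rational basis of $L$ \cite[Chapter 5]{Sch86}. Hence $\mB_L$ and $\mB_L^+$ have encoding length $\poly$. So does the pseudoinverse of any matrix with at most $d$ integer rows of norm at most $\lambda_J$. We can therefore fix an integer $W=2^{\poly}$ such that, for all such $L$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:W}
\|\mB_Lx\|_\infty\le W\|x_L\|_2,\qquad \|\mB_L^+y\|_2\le W\|y\|_\infty,\qquad \|x_{V(\lambda_j,t)}\|_2\le Wt.
\end{equation}
Note that $x_L=\mB_L^+\mB_Lx$. The remaining parameters are
\[
t_i=\frac{(2\Gamma WC)^{i-d-1}}{8W^2}\quad(0\le i\le d+1),\qquad \Theta=\frac1{t_0},\qquad \zeta=\min\Big\{\frac{t_0}{\lambda_J},\frac{\eps}{2H\Theta}\Big\}.
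\]
Let $N$ be the least power of two with $N\ge W/\zeta$, and let $Z=2d\big((J+1)(d+1)+1\big)+1$. All these numbers have encoding length $\poly$, and $Z$ itself is polynomial in $d$.

Algorithm~\ref{alg} approximates $F(x)$ using floors and branches, which we remove afterwards. In it, \textsc{Eval} is the evaluator, \textsc{Slope} is given by Lemma~\ref{lem:slope}, and \textsc{Refine} by Lemma~\ref{lem:refine}.

\begin{algorithm}[h]
\caption{\textsc{PeelScales}$(x,s)$}\label{alg}
\KwIn{A point $x\in\R^d$ and a shift $s\in\{0,\dots,Z-1\}$.}
\KwOut{A number within $7\eps$ of $F(x)$.}
$L\gets\R^d$,\quad $j\gets J$,\quad $p\gets0$,\quad $g\gets\textsc{Slope}(0)$,\quad $\mathit{total}\gets g\cdot x$\;
\While{true}{
$y\gets\mB_Lx$,\quad $\tau\gets\max\{\Theta,\|y\|_\infty\}$\tcp*{current scale}
$\hat y\gets N^{-1}\lfloor Ny/\tau+(s/Z)\vone\rfloor$,\quad $\xi\gets\mB_L^+\hat y$\tcp*{leading digits}
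\If{$\|\hat y\|_\infty\le1/2$}{
$\hat x\gets\Theta\xi+2\Gamma(W\Theta+1)\,p$\tcp*{bounded substitute}
\Return $\mathit{total}+\eps\lfloor(\textsc{Eval}(\hat x)-g\cdot\hat x)/\eps\rfloor$\;
}
$(L,j,p)\gets\textsc{Refine}(L,j,p,\xi)$\;
$g'\gets\textsc{Slope}(p)$,\quad $\mathit{total}\gets\mathit{total}+(g'-g)\cdot x$,\quad $g\gets g'$\;
}
\end{algorithm}

We first show that $F$ stays within a bounded distance of a piecewise linear function.

\begin{lemma}[Linear growth]\label{lem:growth}
Assume only \textup{(C1)}. The limit $h(x)=\lim_{t\to\infty}F(tx)/t$ exists for all $x$, and $|F-h|\le R$. On each chamber $\sigma$ we have $h(x)=g_\sigma\cdot x$ with $\|g_\sigma\|_1\le H$. If \textup{(C2)} also holds, then $g_\sigma\in\Z^d$.
\end{lemma}
\begin{proof}
At the point $(e^x,e^{F(x)})$, a monomial of $P$ with exponents $(\alpha,k)$ has logarithm $\alpha\cdot x+kF(x)$. The polynomial vanishes there, and its nonzero coefficients are integers of absolute sum at most $e^H$. So the two largest of these logarithms differ by at most $H$. Therefore
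\begin{equation}\label{eq:tie}
|a\cdot x-kF(x)|\le H\quad\text{for some integral }(a,k)\ne0\text{ with }\|a\|_1\le2H,\ 0\le k\le H.
\end{equation}
Fix $\sigma$, and let $\sigma^\circ$ be the convex set of all $x\in\sigma$ with $|a\cdot x|>2H^3$ for every $a\in\cA$. On $\sigma^\circ$ we must have $k\ne0$ in \eqref{eq:tie}, so $F(x)$ is within $H$ of one of finitely many linear functions $a\cdot x/k$. Two distinct such functions differ by $(k'a-ka')\cdot x/(kk')$, where $k'a-ka'\in\cA$. On $\sigma^\circ$ this difference exceeds $2H$ in absolute value. Since $F$ is continuous and $\sigma^\circ$ is connected, one vector $g_\sigma=a/k$ satisfies $|F(x)-g_\sigma\cdot x|\le H$ on all of $\sigma^\circ$.

Let $q$ be a vertex of the nonempty pointed polyhedron $\{q\in\sigma:|a\cdot q|\ge1\text{ for all }a\in\cA\}$. Cramer's rule and Hadamard's inequality give $\|q\|_\infty\le(2\Lambda)^d$. For every $x\in\sigma$, the point $x+3H^3q$ lies in $\sigma^\circ$. Using (C1) and $\|g_\sigma\|_1\le 2H$,
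\[
|F(x)-g_\sigma\cdot x|\le H+\eps+3H\cdot3H^3(2\Lambda)^d\le R.
\]
Hence $h=g_\sigma\cdot x$ on $\sigma$. By (C1), $h$ is $H$-Lipschitz for $\|\cdot\|_\infty$, so $\|g_\sigma\|_1\le H$. Finally, $\sigma$ contains an integer point $w$ together with all $w+e_i$, so (C2) makes $g_\sigma$ integral.
\end{proof}

\begin{lemma}[Computing slopes]\label{lem:slope}
There is a polynomial-time procedure \textsc{Slope} that, given $p\in\Z^d$, makes $d+1$ evaluator calls and returns $g_\sigma$ for some chamber $\sigma\ni p$. Moreover, if two chambers $\sigma,\sigma'$ contain $p$, then $g_\sigma-g_{\sigma'}\in\spn\{a\in\cA:a\cdot p=0\}$.
\end{lemma}
\begin{proof}
The vector $\omega=(1,\Lambda+1,\dots,(\Lambda+1)^{d-1})$ is orthogonal to no $a\in\cA$. Put $w=\Lambda\big((\Lambda\|\omega\|_1+1)p+\omega\big)$. Then $|a\cdot w|\ge\Lambda$ for all $a\in\cA$, and $a\cdot w$ has the sign of $a\cdot p$ whenever the latter is nonzero. So one chamber $\sigma$ contains $p$, $w$ and all $w+e_i$, and $(g_\sigma)_i=h(w+e_i)-h(w)$. For any integer point $w'$, the integer $h(w')$ is within $1/4$ of $\textsc{Eval}(8Rw')/(8R)$, and is found by rounding.

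For the second claim, let $w$ be any vector orthogonal to the stated span. For small $t$, the point $p+tw$ lies in both chambers. Thus $(g_\sigma-g_{\sigma'})\cdot(p+tw)=0$ for all small $t$, and $(g_\sigma-g_{\sigma'})\cdot w=0$.
\end{proof}

The next lemma improves the bounded error $R$ to $O(\eps)$. It says that the nonlinear part of $F$ hardly depends on the magnitudes of the large combinations.

\begin{lemma}[Flatness]\label{lem:flat}
Let $(L,p)$ be a splitting of both $x$ and $x'$, and suppose $x_L=x'_L$. Let $g=g_\sigma$ for a chamber $\sigma\ni p$, and put $G(x)=F(x)-g\cdot x$. Then $|G(x)-G(x')|\le3\eps$.
\end{lemma}
\begin{proof}
We use the following consequence of Lagrange interpolation at $k+1$ equally spaced points. Let $k\ge1$ and $U\ge1$. If a real polynomial of degree at most $k$ is bounded in absolute value by $\mu$ on an interval of length $\ell$ inside $[0,U]$, then
\begin{equation}\label{eq:interp}
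\text{each of its coefficients has absolute value at most }\mu\,(4Uk/\ell)^k.
\end{equation}

\emph{Step 1: $G$ is bounded near the segment.} Let $\rho=1+\|x_L\|_2$, and let $\bar x$ lie on the segment from $x$ to $x'$. Then $\bar x_L=x_L$, and $(L,p)$ is a splitting of $\bar x$. For $a\in\cA\cap L$, both $a\cdot(\bar x-x_L)$ and $a\cdot p$ vanish. For $a\in\cA\setminus L$ they have the same sign, because $|a\cdot x_L|<\Gamma\rho$. Hence $\bar x-x_L\in\sigma$, and $|G(\bar x-x_L)|\le R$. By (C1),
\begin{equation}\label{eq:Glip}
|G(y)-G(y')|\le2H\|y-y'\|_\infty+\eps\qquad\text{for all }y,y'.
\end{equation}
So for $\|\theta\|_\infty\le1$ we have $|G(\bar x+\theta)|\le R+2H\rho+\eps\le E:=2R\rho$.

\emph{Step 2: $e^G$ nearly satisfies an equation independent of $\bar x$.} Expand $P(z,z^gw)$ as a Laurent polynomial in $z$ and a scalar $w$. Distinct monomials of $P$ stay distinct, and their $z$-exponents have $\ell_1$ norm at most $H^2$. Choose a term $z^{\beta}w^{k_0}$ that maximizes $\beta\cdot p$, and divide by $z^\beta$. This gives
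\[
\sum_{a,k}q_{a,k}\,e^{a\cdot(\bar x+\theta)}\,w^k=0\qquad\text{at }w=e^{G(\bar x+\theta)}.
\]
Here the $q_{a,k}$ are the coefficients of $P$, the integer $q_{0,k_0}$ is nonzero, and every $a$ that occurs has $\|a\|_1\le\Lambda$ and $a\cdot p\le0$. If $a\notin L$, the splitting gives $a\cdot\bar x\le-\Gamma\rho$. If $a\in L$, then $a\cdot\bar x=a\cdot x_L$. Therefore the polynomial
\[
\pi_\theta(w)=\sum_{a\in L,\;k}q_{a,k}\,e^{a\cdot(x_L+\theta)}\,w^k,
\]
which has degree at most $H$ and does not depend on $\bar x$, satisfies
\begin{equation}\label{eq:small}
\big|\pi_\theta\big(e^{G(\bar x+\theta)}\big)\big|\le\exp(H+\Lambda+HE-\Gamma\rho).
\end{equation}

\emph{Step 3: a small shift makes this equation nontrivial.} Let $\phi(\theta)$ be the coefficient of $w^{k_0}$ in $\pi_\theta$. Then $\phi(\theta)\prod_ie^{\Lambda\theta_i}$ is a polynomial of degree at most $2\Lambda$ in each variable $e^{\theta_i}$, and one of its coefficients is $q_{0,k_0}$. Let $\delta=\eps/(8H)$. Applying \eqref{eq:interp} to one variable at a time on $[1,e^\delta]\subseteq[0,3]$, we find $\theta\in[0,\delta]^d$ with
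\[
|\phi(\theta)|\ge e^{-d\Lambda}(24\Lambda/\delta)^{-2d\Lambda}\ge e^{-R/\eps}.
\]
The last inequality uses $\ln(24\Lambda/\delta)\le4H/\eps$ and $R\ge33dH^3$. Fix this $\theta$.

\emph{Step 4: conclusion.} Suppose that $|G(x+\theta)-G(x'+\theta)|>\eps/2$. As $\bar x$ moves along the segment, $e^{G(\bar x+\theta)}$ covers an interval of length at least $e^{-E}\eps/2$ inside $[0,e^E]$. By \eqref{eq:interp} and \eqref{eq:small},
\[
e^{-R/\eps}\le\exp(H+\Lambda+HE-\Gamma\rho)\,\big(8He^{2E}/\eps\big)^H.
\]
Taking logarithms,
\[
\Gamma\rho\le R/\eps+(H+\Lambda)+6HR\rho+H\ln(8H/\eps)\le5HR\rho/\eps,
\]
which contradicts $\Gamma=8HR/\eps$. So $|G(x+\theta)-G(x'+\theta)|\le\eps/2$. By \eqref{eq:Glip}, removing $\theta$ costs at most $5\eps/4$ at each endpoint.
\end{proof}

We now show that the leading digits of $x_L$ suffice to pass to a splitting with a smaller subspace.

\begin{lemma}[Refining a splitting]\label{lem:refine}
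Let $(L,p)$ be a splitting of $x$, where $L=V(\lambda_j,t)$ for some $t$ and $d+1\le j\le J$. Suppose that $\tau\ge\Theta$, that $\|x_L\|_2\ge\tau/(4W)$, and that $\xi$ is rational with $\|\xi-x_L/\tau\|_2\le\zeta$. Given only $(L,j,p,\xi)$, a polynomial-time procedure \textsc{Refine} returns $(L',j',p')$ such that:
\begin{itemize}
\item[\textup{(i)}] $L'\subsetneq L$, and $L'=V(\lambda_{j'},t')$ for some $t'$, with $j-d\le j'\le j$;
\item[\textup{(ii)}] $(L',p')$ is a splitting of $x$, and every chamber containing $p'$ contains $p$;
\item[\textup{(iii)}] the encoding length of $p'$ exceeds that of $p$ by at most a polynomial in the lengths of $\xi$ and $\lambda_J$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $k_i=\lambda_{j-d-1+i}$ for $0\le i\le d+1$. By \eqref{eq:W}, $t\ge\|x_L\|_2/W\ge t_{d+1}\tau$. So $V(k_i,t_i\tau)\subseteq L$ for all $i$. Also,
\begin{equation}\label{eq:digits}
|a\cdot\xi-a\cdot x/\tau|\le\lambda_J\zeta\le t_0\qquad\text{for }a\in L\text{ with }\|a\|_2\le\lambda_J.
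\end{equation}

For each $i$, give the lattice $L\cap\Z^d$ the Euclidean norm defined by $|a|_i^2=\|a\|_2^2/k_i^2+(a\cdot\xi)^2/t_i^2$. The LLL algorithm \cite{LLL82} finds in polynomial time a basis $b_1,b_2,\dots$ whose Gram--Schmidt vectors $b_1^*,b_2^*,\dots$ satisfy $|b_k|_i\le2^{(d-1)/2}|b_l^*|_i$ for $k\le l$. Let $l$ be the last index with $|b_l^*|_i\le3$, or $l=0$ if there is none. Set $M_i=\spn(b_1,\dots,b_l)$.

A lattice vector outside $M_i$ is at least as long as some $b_k^*$ with $k>l$, so its norm exceeds $3$. By \eqref{eq:digits}, the generators of $V(k_i,t_i\tau)$ have norm at most $\sqrt5$, so they lie in $M_i$. In the other direction, $b_1,\dots,b_l$ have norm at most $3\cdot2^{(d-1)/2}\le C-1$. For $i\le d$ this gives $\|b_k\|_2\le k_{i+1}$ and, by \eqref{eq:digits}, $|b_k\cdot x|\le Ct_i\tau$. Thus
\[
M_i\subseteq V(k_{i+1},Ct_i\tau)\subseteq V(k_{i+1},t_{i+1}\tau)\subseteq M_{i+1}\qquad(0\le i\le d).
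\]
The chain $M_0\subseteq\dots\subseteq M_{d+1}$ has $d+2$ members, so $M_i=M_{i+1}$ for some $i\le d$. Return $L'=M_i$ and $j'=j-d+i$. The four spaces in the display coincide. From the second and third of them,
\begin{equation}\label{eq:gap}
\|x_{L'}\|_2\le WCt_i\tau,\qquad\text{and}\qquad |a\cdot x|>t_{i+1}\tau=2\Gamma WCt_i\tau\quad\text{for }a\in\cA\setminus L'.
\end{equation}
The first bound is at most $Wt_{d+1}\tau=\tau/(8W)<\|x_L\|_2$. So $L'\neq L$, which proves (i). Since $t_i\tau\ge t_0\Theta=1$, the two bounds also give $|a\cdot x|\ge\Gamma(1+\|x_{L'}\|_2)$ for $a\in\cA\setminus L'$.

It remains to record the signs. For $a\in(\cA\cap L)\setminus L'$,
\[
|\tau\,a\cdot(\xi-\xi_{L'})-a\cdot x|\le\Lambda\zeta\tau+\Lambda\|x_{L'}\|_2\le t_{i+1}\tau<|a\cdot x|.
\]
Let $w\in\Z^d$ be the positive multiple of $\xi-\xi_{L'}$ obtained by clearing denominators, and return $p'=(\Lambda\|w\|_1+1)p+w$. This vector is orthogonal to $L'$. For $a\in(\cA\cap L)\setminus L'$, the number $a\cdot p'=a\cdot w$ has the sign of $a\cdot x$. For $a\in\cA\setminus L$ we have $|a\cdot p|\ge1$, so $a\cdot p'$ has the sign of $a\cdot p$. This proves (ii), and (iii) follows from the formula for $p'$.
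\end{proof}

\begin{lemma}[Algorithm invariants]\label{lem:alg}
For every $x$ and $s$, Algorithm~\ref{alg} stops within $d+1$ iterations and returns a number within $7\eps$ of $F(x)$. Its variables $\mB_L,j,p,g,\hat y,\xi$ and all its evaluator queries have encoding length $\poly$. In each iteration, $g'-g$ lies in $L\cap\Z^d$, where $L$ is the subspace at the start of the iteration.
\end{lemma}
\begin{proof}
At the start of each iteration we claim that $(L,p)$ is a splitting of $x$, that $L=V(\lambda_j,t)$ for some $t$, and that $\mathit{total}=g\cdot x$. This holds initially with $t=\infty$. In every iteration $\|\hat y-y/\tau\|_\infty\le1/N\le1/4$, so $\|\xi-x_L/\tau\|_2\le\zeta$ by \eqref{eq:W}.

If $\|\hat y\|_\infty>1/2$, then $\|y\|_\infty\ge\tau/4$ and $\|x_L\|_2\ge\tau/(4W)$. In particular $L\neq0$, so there have been at most $d-1$ earlier refinements, and $j\ge J-d(d-1)=d+1$. Lemma~\ref{lem:refine} therefore applies and preserves the invariants. It also gives the bounds on the number of iterations and on the lengths. The chambers defining $g$ and $g'$ both contain the old $p$, and every $a\in\cA$ orthogonal to that $p$ lies in $L$. So $g'-g\in L$ by Lemma~\ref{lem:slope}.

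If $\|\hat y\|_\infty\le1/2$, then $\|y\|_\infty<\tau$. Hence $\tau=\Theta$ and $\|x_L\|_2\le W\Theta$. Let $x'=x_L+2\Gamma(W\Theta+1)p$. For $a\in\cA\setminus L$ we have $|a\cdot p|\ge1$ and $|a\cdot x_L|\le\Gamma W\Theta$. So $(L,p)$ is a splitting of $x'$, and $x'_L=x_L$. Lemma~\ref{lem:flat} gives $|G(x)-G(x')|\le3\eps$. Since $\|\hat x-x'\|_2\le\Theta\zeta\le\eps/(2H)$, inequality \eqref{eq:Glip} gives $|G(x')-G(\hat x)|\le2\eps$. The evaluator and the floor each add at most $\eps$. The output is therefore within $7\eps$ of $g\cdot x+G(x)=F(x)$.
\end{proof}

The bound on the length of the queries is the number $B$ in Theorem~\ref{thm:main}. We next remove the floors and branches. A continuous circuit must sometimes compute a floor incorrectly. However, all executions on the same $x$ draw their subspaces from one short list, so few shifts are affected.

\begin{lemma}[Removing branches]\label{lem:tropical}
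One can build in polynomial time a tropical circuit of size $\poly(d,\log H,\log(1/\eps),T)$ whose output is within $7\eps$ of $F(x)$ for every $x\in\R^d$.
\end{lemma}
\begin{proof}
\emph{Most shifts are good.} Fix $x$. For each $j$, the spaces $V(\lambda_j,t)$ form a chain as $t$ varies. Together with $\{0\}$, they make a list of at most $(J+1)(d+1)+1$ subspaces. Each $L$ on the list determines $y=\mB_Lx$ and $\tau=\max\{\Theta,\|y\|_\infty\}$. Call $s$ \emph{good} if, for every listed $L$ and every coordinate $i$, the number $Ny_i/\tau+s/Z$ is at distance at least $1/(2Z)$ from $\Z$. Each pair $(L,i)$ excludes at most one $s$. So more than half of the $Z$ shifts are good.

For each $s$ we build a circuit that agrees with \textsc{PeelScales}$(x,s)$ whenever $s$ is good for $x$. The median of these $Z$ circuits, computed by a sorting network, then proves the lemma. Each circuit has $d+1$ stages, one per iteration. A stage receives the real values $y$ and $\mathit{total}$ and computes $\tau$. It holds the discrete state $(\mB_L,j,p,g)$ in binary, with the bits $0$ and $1$ represented by the real numbers $0$ and $\tau$. We need four gadgets.

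\emph{Boolean operations.} OR is $\max$, and NOT is $b\mapsto\tau-b$. So a stage can run the evaluator, and any polynomial-time computation on its bits.

\emph{Digits.} Let $U=ZNy_i+(ZN+s)\tau$, which lies in $[0,4NZ\tau)$. We have $\lfloor U/(Z\tau)\rfloor=N\hat y_i+N$. For $k=\log_2(2N),\dots,1,0$, compute
\[
b_k=\min\big\{\tau,\max\{0,\,2(U-2^kZ\tau)\}\big\},\qquad U\gets U-2^kZb_k.
\]
If $s$ is good, $U$ stays at distance at least $\tau/2$ from the multiples of $Z\tau$. Then $b_k\in\{0,\tau\}$, and the $b_k$ are the binary digits of $N\hat y_i+N$.

\emph{Integer times real.} If $b\in\{0,\tau\}$ and $|\alpha|\le\tau$, then $\max\{-b,\min\{b,\alpha\}\}$ equals $\alpha$ times the bit that $b$ represents. By doubling and adding, a stage can multiply any $y_i$, or the constant $\eps$, by an integer held in bits. Signed integers are held as differences of nonnegative ones.

\emph{Changing the scale.} The next subspace $L'$ lies in $L$, so \eqref{eq:W} shows that the next scale satisfies $\tau'\le W^2\tau$. Thus $b\mapsto\min\{W^2b,\tau'\}$ passes a bit to the next stage.

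With these gadgets a stage extracts $\hat y$ and carries out all the discrete work of the iteration. The rows of $\mB_{L'}$ and the vector $g'-g$ lie in $L\cap\Z^d$, so they are integer combinations of the rows of $\mB_L$. The stage computes the coefficients in bits. It then forms $\mB_{L'}x$ and $(g'-g)\cdot x$ exactly, as integer combinations of the $y_i$. The initial value of $\mathit{total}$ is formed in the same way in the first stage, where $y=x$. A stage that returns adds the required multiple of $\eps$ to $\mathit{total}$, sets $L'=\{0\}$, and raises a flag that makes all later coefficients zero.
\end{proof}

Finally, we return from logarithms to the original variables by repeated squaring.

\begin{lemma}[Removing maxima]\label{lem:soft}
If a tropical circuit of size $S$ computes $\Phi(x)$, then a subtraction-free circuit of size $O(S(S+\log(1/\eps)))$ $\eps$-approximates $z\mapsto e^{\Phi(\ln z)}$.
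\end{lemma}
\begin{proof}
Let $k=2^{S+1}/\eps$, which is a power of two. Replace $+$ by $\times$, replace $-$ by $/$, and replace $\max$ by
\[
(\alpha,\beta)\longmapsto\frac{\alpha^{k+1}+\beta^{k+1}}{\alpha^k+\beta^k},
\]
which takes $O(\log k)$ gates. If $\beta=\alpha e^{-t}$ with $t\ge0$, this value divided by $\alpha$ is at most $1$ and at least $1-te^{-kt}\ge1-1/(ek)$. So its logarithm is within $1/k$ of $\ln\max\{\alpha,\beta\}$. Replace the constant $\eps$ by a ratio of two $O(\log k)$-bit integers whose logarithm is within $1/k$ of $\eps$. These integers are built from $1$ by $O(\log k)$ additions.

Each gate at most doubles the largest logarithmic error so far and adds $1/k$ to it. The final error is at most $2^{S+1}/k=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion follows from Lemmas~\ref{lem:tropical} and~\ref{lem:soft}.

For the converse, write the circuit in logarithmic coordinates, and call its output $\tilde F$, so that $|\tilde F-F|\le\eps/2$. Its gates are $\alpha+\beta$, $\alpha-\beta$ and
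\[
\ln(e^\alpha+e^\beta)=\max\{\alpha,\beta\}+\ln(1+e^{-|\alpha-\beta|}).
\]
Each gate is $2$-Lipschitz for $\|\cdot\|_\infty$, so $\tilde F$ is $2^S$-Lipschitz. This gives (C1). Dropping the last term of the display in every gate changes $\tilde F$ by a bounded amount. It leaves a positively homogeneous function with integer values on $\Z^d$, which gives (C2). For (C3), evaluate each gate to additive accuracy $2^{-S-2}\eps$. All values are at most $2^S(\|x\|_\infty+2)$ in absolute value, so this takes polynomial time.
\end{proof}

\section{Matrix Scaling at Every Regularization}\label{sec:scaling}

In this section we prove Theorem~\ref{thm:scaling} by checking the hypotheses of Theorem~\ref{thm:main}. We view a matrix as a flow on the complete bipartite graph, with an arc from each row $i$ to each column $j$. Put $x_{ij}=\ln\mK_{ij}$ and $b=(r,-c)$. For a set $S$ of vertices, let $b(S)$ be the sum of $b$ over $S$, and let $\dv\mX(S)$ be the flow leaving $S$ minus the flow entering it. With the potentials $\varphi_i=\ln u_i$ on rows and $\varphi_j=-\ln v_j$ on columns, \eqref{eq:scaling} reads
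\begin{equation}\label{eq:flow}
\mX_{ij}=\exp(x_{ij}+\varphi_i-\varphi_j),\qquad\dv\mX=b.
\end{equation}
The potential of the last column is $0$. We begin with a sensitivity bound that does not depend on $\eta$.

\begin{lemma}[Conditioning]\label{lem:cond}
For fixed $b$, replacing $x$ by $x'$ changes each difference of two potentials by at most $\|x-x'\|_1$. For fixed $x$, replacing $b$ by $b'$ changes each entry of $\mX$ by at most $\|b-b'\|_1/2$.
\end{lemma}
\begin{proof}
Let $\mB$ be the arc-vertex incidence matrix, let $\mD$ be the diagonal matrix of the flows, and let $\mL=\mB^\top\mD\mB$. The graph is connected, so $\varphi$ is a smooth function of $(x,b)$ by the implicit function theorem. Differentiating \eqref{eq:flow} gives $\mB^\top\mD\dot x+\mL\dot\varphi=\dot b$.

For any demand $\chi$ of sum zero, the electrical flow $\mD\mB\mL^+\chi$ is acyclic. It therefore carries at most $\|\chi\|_1/2$ on each arc. If $\dot b=0$, then for vertices $k,l$,
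\[
|\dot\varphi_k-\dot\varphi_l|=\big|\big(\mD\mB\mL^+(e_k-e_l)\big)\cdot\dot x\big|\le\|\dot x\|_1.
\]
If $\dot x=0$, then $\dot\mX=\mD\mB\mL^+\dot b$. Integrating along segments proves both claims.
\end{proof}

\begin{lemma}[Algebraicity]\label{lem:algebraic}
Suppose the graph of $f$ is defined by an existential formula with at most $k$ variables and $k$ integer polynomials, whose degrees and coefficients are at most $2^k$ in absolute value. Then $f$ is $2^{\poly(k)}$-algebraic.
\end{lemma}
\begin{proof}
By quantifier elimination \cite[Theorem 14.16]{BPR06}, the graph is a Boolean combination of sign conditions on nonzero integer polynomials whose number, degrees and coefficient lengths are at most $2^{\poly(k)}$. A point of the graph at which none of them vanished would be an interior point of the graph, which is impossible. So their product vanishes on the graph.
\end{proof}

Lemma~\ref{lem:algebraic} applies to $u_i,v_j$ and their $D$-th powers, because $(u,v)$ is the unique positive solution of the marginal equations with $v_m=1$. We next determine the growth exponents.

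\begin{lemma}[Denominators]\label{lem:denom}
Fix the marginals and an integer matrix $x$. The limit $\psi=\lim_{t\to\infty}\varphi(tx)/t$ exists, and $D\psi$ is integral for $D=(2n+2m)!$. For nondegenerate marginals, $\psi$ is integral.
\end{lemma}
\begin{proof}
We need this only for integer marginals, which we assume. The limit exists by Lemmas~\ref{lem:growth}, \ref{lem:cond} and~\ref{lem:algebraic}. Put
\[
\gamma_{ij}=x_{ij}+\psi_i-\psi_j=\lim_{t\to\infty}t^{-1}\ln\mX_{ij}(tx)\le0.
\]
Let $S$ be a nonempty proper set of vertices. If $b(S)\ne0$, the flows across $S$ cannot all tend to zero, so some crossing arc has $\gamma=0$. If $b(S)=0$, the flows into and out of $S$ are equal and positive. Then the maximum of $\gamma$ over entering arcs equals its maximum over leaving arcs.

We maintain a partition of the vertices and an integer $D'$. Every class $S$ has $b(S)=0$, and differences of $\psi$ within a class lie in $\Z/D'$, the set of multiples of $1/D'$. Start with $D'=1$ and the connected components of the arcs with $\gamma=0$. For nondegenerate marginals there is only one class, and we are done.

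While there are several classes, let $\gamma^*$ be the largest value of $\gamma$ on an arc between classes. Every class entered by an arc of value $\gamma^*$ is also left by one. So these arcs contain a directed cycle through $k\ge2$ distinct classes. Summing $\gamma$ around it gives $k\gamma^*\in\Z/D'$. On each arc of the cycle, $\psi_i-\psi_j=\gamma^*-x_{ij}\in\Z/(kD')$. Merge the $k$ classes and multiply $D'$ by $k$.

The cycle lengths satisfy $\sum(k-1)<n+m$, and hence $\sum k\le2(n+m)$. Their product therefore divides $D$. Since $\psi$ vanishes on the last column, $D\psi$ is integral.
\end{proof}

It remains to supply the evaluator. Here $x=-\eta\mQ$ is given in binary, so the running time must be polynomial in $\log\eta$. A small error in the marginals is not enough. We instead balance each cut to a small fraction of the flow that crosses it.

\begin{lemma}[Computing the potentials]\label{lem:eval}
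Given a rational matrix $x$, positive integer marginals of sum $M$, and $0<\eps\le1/2$, one can compute the solution $\varphi$ of \eqref{eq:flow} within $\eps$ in $\ell_\infty$, in time polynomial in the input length and $\log(1/\eps)$.
\end{lemma}
\begin{proof}
Put $E=nm$, $\delta=\eps/(2E)$, $\Delta=\lceil\log_2(8EM/\delta)\rceil$ and $\nu=e^{-\Delta(E+1)}/E$. We maintain rational potentials $\varphi$, the flow $\mX$ that they define, and a partition of the vertices, initially into singletons. Arcs between different classes are \emph{active}. While there are several classes, we perform the following round.
\begin{enumerate}
\item Add a constant to the potentials of each class, so that every union $S$ of classes satisfies
\begin{equation}\label{eq:balance}
|\dv\mX(S)-b(S)|\le\nu\cdot(\text{total active flow}).
\end{equation}
In the first round, make the total flow at most $2M$. In later rounds, let the total active flow grow by a factor of at most $2^{1/(n+m)}$.
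\item Sort the rational numbers $\ln\mX_{ij}$ of the active arcs in decreasing order. Call the arcs before the first gap of length at least $\Delta$ \emph{heavy}, and the rest \emph{light}. If there is no such gap, all are heavy. Merge classes along the heavy arcs.
\end{enumerate}
There are fewer than $n+m$ rounds. Let $\rho$ be the least heavy flow in a round. Every active flow is at most $e^{\Delta E}\rho$, so the right side of \eqref{eq:balance} is at most $e^{-\Delta}\rho$. The light flows sum to at most $Ee^{-\Delta}\rho$. In particular, each class $S$ formed in the first round has $|b(S)|\le2M(E+1)e^{-\Delta}<1$. By integrality, $b(S)=0$ for every class from then on.

\emph{Implementing step 1.} In the first round, minimize $\ln\|\mX\|_1-b\cdot\varphi/M$ over $\varphi$. Its gradient is $\dv\mX/\|\mX\|_1-b/M$. The solution of \eqref{eq:flow} is a minimizer. By Lemma~\ref{lem:cond} and comparison with $x=0$, this solution has $\ell_\infty$ norm at most $\|x\|_1+\ln M$. After minimizing, add a constant to the row potentials to bring $\|\mX\|_1$ close to $M$. This leaves the gradient unchanged.

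In later rounds, minimize the logarithm of the total active flow over the class shifts. The gradient lists the values $\dv\mX(S)$ of the classes, divided by that total. Each class has $b(S)=0$, so it contains a row and a column, and there are arcs both ways between any two classes. Let $Y$ be the current maximum of $|\ln\mX_{ij}|$. Shifts that do not increase the objective differ from each other by at most $2Y+\ln E$. So a minimizer exists in a box of radius $2Y+E$, and $Y$ grows to at most $5Y+2E$ in one round.

In both cases the objective is convex, its gradient is $2$-Lipschitz, it can be evaluated to any accuracy in polynomial time, and it has a minimizer in a known box whose radius has polynomial length. The ellipsoid method \cite[Section 4.3]{GLS88} finds a point with objective error at most $\alpha$, in time polynomial in these lengths and $\log(1/\alpha)$. We may round this point to a fixed polynomial number of bits. Its gradient has norm at most $2\sqrt\alpha$. A choice of $\alpha$ with $\log(1/\alpha)=O(\log((n+m)/\nu))$ gives all the requirements of step 1.

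\emph{Accuracy.} Let $S$ be any nonempty proper set of vertices. Consider the last round at whose start $S$ is a union of classes. A heavy arc of that round crosses $S$. Its flow is at least $\rho$ and never changes again. Later rounds change only the light arcs of that round, and at most double their total. So the final flow satisfies
\[
|\dv\mX(S)-b(S)|\le(1+3E)e^{-\Delta}\rho\le\delta\sum_{(i,j)\text{ crossing }S}\mX_{ij}.
\]
By the max-flow min-cut theorem, the demand $b-\dv\mX$ can be routed in the undirected graph with capacities $\delta\mX_{ij}$. Hence there is a flow $\mX'$ with $\dv\mX'=b$ and $|\mX'_{ij}-\mX_{ij}|\le\delta\mX_{ij}$. Our potentials, shifted to vanish on the last column, thus solve \eqref{eq:flow} exactly for the input $x'_{ij}=x_{ij}+\ln(\mX'_{ij}/\mX_{ij})$. Since $\|x'-x\|_1\le2\delta E=\eps$, Lemma~\ref{lem:cond} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
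For (c), apply Theorem~\ref{thm:main} to each $u_i^D$ and $v_j^D$, with accuracy a power of two in $[\eps/16,\eps/8]$. Lemmas~\ref{lem:algebraic} and~\ref{lem:cond} give algebraicity and (C1) with $\log H=\poly(n,m,\log M)$. Lemma~\ref{lem:denom} gives (C2). Lemma~\ref{lem:eval}, run with the accuracy divided by $D$, gives (C3).

For (b), approximate $r,c$ by $r'/M_0,c'/M_0$, where $r',c'$ are positive integer vectors of sum $M_0$. Apply the classical perturbation
\[
r''=(n+1)r'+\vone,\qquad c''=(n+1)c'+ne_m.
\]
These vectors have a common sum $M$. For a suitable $M_0=\poly(n,m,1/\eps)$ we have $\|r''/M-r\|_1+\|c''/M-c\|_1\le\eps/2$. Suppose $\sum_{I}r''_i=\sum_{J}c''_j$. Reducing modulo $n+1$ shows that $I=\emptyset$ if $m\notin J$, and that $I$ is full if $m\in J$. By positivity, $J$ is then also empty or full, respectively. So the new marginals are nondegenerate. Use (c) with $D=1$ and accuracy $\eps/16$, and divide the row factors by $M$. Every entry is then correct within a factor $e^{\eps/8}$, which adds at most $\eps/2$ to the marginal error.

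For (a), let $\eps'$ be a power of two in $[\eps/(80nm),\eps/(40nm)]$. For all positive $\mK,r,c$, define
\[
f_{ij}(\mK,r,c)=\mX_{ij}\big(\mK,\,r/\|r\|_1,\,c/\|c\|_1\big)+\eps'.
\]
This function is algebraic with $\log H=\poly(n,m,\log(1/\eps))$ by Lemma~\ref{lem:algebraic}. By Lemma~\ref{lem:cond}, it is $(1+nm+2/\eps')$-Lipschitz in logarithmic coordinates. Its logarithm is bounded, so all limits in (C2) are zero. To evaluate it, replace the normalized marginals by positive rational probability vectors within $\eps'^2/4$ in $\ell_1$. By Lemma~\ref{lem:cond} this changes $\ln f_{ij}$ by at most $\eps'/4$. Then clear denominators and use Lemma~\ref{lem:eval}. Theorem~\ref{thm:main} gives $8\eps'$-approximations $\mY_{ij}$ of the $f_{ij}$, and
\[
\|\mY-\mX\|_1\le nm\eps'+16\eps'(1+nm\eps')\le\eps.\qedhere
\]
\end{proof}

The restrictions in (b) and (c) are needed already for $2\times2$ matrices, at any circuit size.

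\begin{proposition}[Limits of the model]\label{prop:limits}
For $r=c=(1,1)$, no rational function of $\mK$ approximates $\mX_{12}$ within a constant factor on all positive $\mK$. No subtraction-free circuit that takes $\mK,r,c$ as input achieves the guarantee of Theorem~\ref{thm:scaling}\textup{(b)} with $\eps=1/8$.
\end{proposition}
\begin{proof}
For $\mK=\left(\begin{smallmatrix}1&\kappa\\1&1\end{smallmatrix}\right)$ we have $\mX_{12}=\sqrt\kappa/(1+\sqrt\kappa)$, while a nonzero rational function of $\kappa$ has integer order at $0$.

For the second claim, take $\mK=\left(\begin{smallmatrix}1&\kappa\\\kappa&1\end{smallmatrix}\right)$ and $c=(1/2,1/2)$. If $r=(3/4,1/4)$, the guarantee forces $\mY_{12}-\mY_{21}\ge1/8$ and $\mY_{11}\le1$. So $v'_2/v'_1\ge1/(8\kappa)$. By symmetry, $r=(1/4,3/4)$ forces $v'_2/v'_1\le8\kappa$. The two inputs differ by a factor of at most $3$ in each coordinate, and a subtraction-free circuit is Lipschitz in logarithmic coordinates. Letting $\kappa\to0$ gives a contradiction.
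\end{proof}

\section{Approximate Counting via Reduction to Bounded Weights}\label{sec:counting}

Let $f$ be a nonzero polynomial with nonnegative integer coefficients, degree at most $H$, and $f(\vone)+1\le e^H$. Then $f$ is $H$-algebraic and $F$ is $H$-Lipschitz. The limit in (C2) is the maximum of $\alpha\cdot w$ over the exponents $\alpha$ of $f$, which is an integer. So for such polynomials, Theorem~\ref{thm:main} says that small subtraction-free approximations exist exactly when small evaluators do. To use known counting algorithms as evaluators, we must first replace the weights $e^{x_i}$ by numbers of polynomial length.

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
It suffices to give a randomized algorithm that computes $F(x)$ within $\eps$ with probability $3/4$, in time polynomial in $1/\eps$ and the length of $x$. Indeed, the median of $O(B)$ runs fails with probability at most $2^{-2B}$. By a union bound, one choice of random bits then works for all inputs of length at most $B$ with high probability, as in \cite{Adl78}. Fixing these bits gives an evaluator, and we apply Theorem~\ref{thm:main} after dividing $\eps$ by a constant.

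\emph{The permanent.} Solve the dual of the assignment problem for $x$. This gives rationals with $\alpha_i+\beta_j\ge x_{ij}$, where equality holds on some permutation. Put $\mA_{ij}=\exp(x_{ij}-\alpha_i-\beta_j)$. Then
\[
F(x)=\sum_i\alpha_i+\sum_j\beta_j+\ln\per\mA,\qquad 0<\mA_{ij}\le1,\qquad\per\mA\ge1.
\]
Round the entries of $\mA$ to rationals in $[0,1]$ with additive error $\eps/(8n\cdot n!)$. This changes $\per\mA$ by at most $\eps/8$. Now apply the fully polynomial randomized approximation scheme of Jerrum, Sinclair and Vigoda \cite{JSV04} for permanents of nonnegative matrices.

\emph{Matroids.} Order the elements so that $x_1\ge\dots\ge x_n$. Put $[k]=\{1,\dots,k\}$ and $\gamma_k=x_k-x_{k+1}$. Let $h(x)$ be the weight of the greedy basis. Summation by parts gives
\[
F(x)=h(x)+\ln\sum_{\text{bases }I}\exp\Big(-\sum_{k<n}\gamma_k\big(\rk[k]-|I\cap[k]|\big)\Big).
\]
Each $\rk[k]-|I\cap[k]|$ is a nonnegative integer, and all of them vanish for the greedy basis. So the sum is at least $1$. Truncate every $\gamma_k$ at $\Delta=n+\lceil\log_2(8/\eps)\rceil$. This changes the sum by at most $2^ne^{-\Delta}\le\eps/8$. It is therefore enough to approximate $F(x')-h(x')$ at the point $x'$ that has the truncated gaps and $x'_n=0$. The weights $e^{x'_i}$ lie in $[1,e^{n\Delta}]$, so they can be rounded to rationals of polynomial length. For such weights, the basis-exchange walk of Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV19} approximately samples a weighted basis in polynomial time, given an independence oracle. By deletion and contraction, it yields a fully polynomial randomized approximation scheme for the weighted count.
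\end{proof}

\end{document}
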